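\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}
\newtheorem{corr}[thrm]{Corollary}
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defin}[thrm]{Definition}
\newtheorem{assum}[thrm]{Assumption}
\newtheorem{Remark}[thrm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pen}{\operatorname{pen}}

\title{An Optimal Talagrand-Type Inequality and Sharp Local Rademacher Guarantees for Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the optimal Laplace transform bound in the concentration inequality that underlies the local Rademacher analysis of Multi-Task Learning (MTL). Let $Z$ be a supremum of sums of independent centered variables that are bounded above by $1$, and let $\sigma^2$ be the largest variance of these sums. Without assuming identical distributions, we show that for $\lambda\ge0$,
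\[
\log \E e^{\lambda(Z-\E Z)}\le v\,(e^\lambda-1-\lambda),\qquad v=\tfrac14\Big(\sigma+\sqrt{\sigma^2+4\E Z}\Big)^2 ,
\]
and that this is the best possible bound in terms of $\sigma^2$, $\E Z$ and $\lambda$. It improves the inequality of Klein and Rio. Since $v<\sigma^2+2\E Z$ whenever $\E Z>0$, it also improves Bousquet's inequality in the i.i.d.\ case. We sharpen the Klein--Rio lower tail as well. We then strengthen the excess risk theorem of Yousefi, Lei, Kloft, Mollaghasemi and Anagnostopoulos. For arbitrary hypothesis classes, the coefficient $560K$ of the fixed point drops to $(1+o(1))K^2/(K-1)$ for $K\ge2$, and we prove that this value is optimal.
\end{abstract}

\noindent{\bf Keywords:} Multi-Task Learning, Concentration Inequality, Local Rademacher Complexity.

\section{Introduction}

When each of several related prediction problems comes with few observations, it is natural to solve them jointly. Multi-Task Learning (MTL) does so by choosing all predictors from one hypothesis space, whose geometry expresses how the tasks are related \cite{caruana,baxter}. With $T$ tasks and $n$ observations per task, the learner sees $nT$ independent observations. They are not identically distributed, because every task has its own distribution and its own predictor.

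Guarantees based on global Rademacher complexities decay like $1/\sqrt n$ \cite{maurer}. Faster rates come from the Local Rademacher Complexity (LRC) \cite{bbm,kolt}, which Yousefi et al.\ \cite{yousefi} carried over to MTL. For a single task, the local theory rests on Bousquet's version \cite{bousquet} of Talagrand's inequality. Yousefi et al.\ explain that they could not apply that version when the variance is controlled only on average over the tasks, and they prove a weaker substitute. This raises two questions. Does the heterogeneity of the tasks cost anything in concentration? And what are the true constants in the resulting risk bounds?

\subsection{Our Contributions}

We show that, for the worst-case Laplace transform, heterogeneity costs nothing. Theorem~\ref{thm:main} is a Bennett inequality for suprema of sums of arbitrary independent vectors, with a smaller variance factor than Bousquet's. Theorem~\ref{thm:opt} shows that i.i.d.\ examples approach it for all values of the parameters. Theorem~\ref{thm:lower} gives a Bennett inequality for the lower tail.

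Theorem~\ref{thm:main} allows an arbitrary penalty inside the supremum. We use this to prove an excess risk bound, Theorem~\ref{thm:risk}, under the assumptions of \cite{yousefi}. For empirical risk minimization its leading term is $4r^*/B$, where $r^*$ is the fixed point of the LRC and $B$ is the Bernstein constant. Theorem~\ref{thm:riskopt} shows that the number $4$ cannot be lowered.

\subsection{Organization}

Section~\ref{sec:tal} states the concentration inequalities and specializes them to MTL. Section~\ref{sec:risk} contains the excess risk bounds. Section~\ref{sec:disc} compares both with earlier results. The main proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\subsection{Previous Related Works}

Talagrand \cite{talagrand} proved the first Bennett-type inequality for suprema of empirical processes. Ledoux's entropy method \cite{ledoux} led to explicit constants in the works of Massart \cite{massart} and Rio \cite{rio}. In the notation of the abstract, put $v_0=\sigma^2+2\E Z$. For i.i.d.\ summands, Bousquet \cite{bousquet} obtained
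\begin{equation}\label{eq:bousquet}
\log\E e^{\lambda(Z-\E Z)}\le v_0(e^\lambda-1-\lambda).
\end{equation}
For independent summands in $[-1,1]$, the best bounds in terms of $\sigma^2$ and $\E Z$ that we know of are those of Klein and Rio \cite[Theorems 1.1 and 1.2]{kr}:
\begin{equation}\label{eq:kr}
\log\E e^{\lambda(Z-\E Z)}\le \frac{v_0\lambda}{2}\Big(\exp\frac{e^{2\lambda}-1}{2}-1\Big),\qquad
\log\E e^{-\lambda(Z-\E Z)}\le \frac{v_0}{9}(e^{3\lambda}-1-3\lambda).
\end{equation}
They point out that their results are suboptimal for large deviations. Their work is the closest to ours. It already implies a better MTL inequality than the one in \cite{yousefi}, so we use it as our benchmark.

Samson \cite{samson} studied suprema of independent sums through infimum-convolution inequalities, following Maurey \cite{maurey} and the coupling method of Marton \cite{marton}. From that line of work we take the strategy of proving an inequality for one coordinate by a coupling and then tensorizing it. The new ingredient is the one-coordinate inequality, Lemma~\ref{lem:one}. For the lower tail we borrow the compensated process of Klein and Rio and the density estimate of their Lemma 4.2.

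In learning theory, localization by sub-root functions and peeling is developed in \cite{bbm,kolt}. Penalized suprema appear as offset complexities in \cite{lrs}, and Kanade et al.\ \cite{kanade} prove a concentration inequality for offset multiplier processes of i.i.d.\ data. The analysis of \cite{yousefi} has been extended to representation learning \cite{watkins} and to graph-dependent data \cite{shao}.

\subsection{Basic Assumptions \& Notation}

Task $t\in\{1,\dots,T\}$ has a sample $(X_t^i,Y_t^i)_{i=1}^{N_t}$ of copies of $(X_t,Y_t)$, and all observations are independent. We set $n=\min_tN_t$ and $N=nT$. For $\f=(f_1,\dots,f_T)$, with powers and losses taken componentwise, let
\[
P\f=\frac1T\sum_{t=1}^T\E f_t(X_t),\quad
P_n\f=\frac1T\sum_{t=1}^T\frac1{N_t}\sum_{i=1}^{N_t}f_t(X_t^i),\quad
\Rad(\F)=\E\sup_{\f\in\F}\frac1T\sum_{t=1}^T\frac1{N_t}\sum_{i=1}^{N_t}\varepsilon_t^if_t(X_t^i),
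\]
where the $\varepsilon_t^i$ are independent Rademacher variables. All index sets and function classes are taken to be countable, so that suprema are measurable.

We write $\varphi(\lambda)=e^\lambda-1-\lambda$ and $c_\alpha=(1+\alpha)^2/(4\alpha)$. For $a,\mu\ge0$ we define
\begin{equation}\label{eq:nu}
\nu(a,\mu):=\tfrac14\big(\sqrt a+\sqrt{a+4\mu}\big)^2=\inf_{\alpha>0}\big\{c_\alpha a+(1+\alpha)\mu\big\}.
\end{equation}
If $a>0$, the infimum is attained at $\alpha=\sqrt{a/(a+4\mu)}$. The function $\nu$ increases in both arguments and satisfies
\begin{equation}\label{eq:nu2}
\nu=\mu+\sqrt{a\nu},\qquad \nu=a+2\mu-\tfrac14\big(\sqrt{a+4\mu}-\sqrt a\big)^2 .
\end{equation}

\section{Optimal Talagrand-Type Inequality for Multi-Task Learning}\label{sec:tal}

We first state our inequalities for general independent vectors, of which a multi-task sample is a special case. Let $\xi_1,\dots,\xi_m$ be independent random vectors indexed by a set $I$, with $\E\xi_k(s)=0$ for all $k$ and $s$. Put
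\[
S(s)=\sum_{k=1}^m\xi_k(s),\qquad \sigma^2(s)=\sum_{k=1}^m\E\xi_k(s)^2,\qquad Z=\sup_{s\in I}S(s),\qquad \sigma^2=\sup_{s\in I}\sigma^2(s),
\]
and assume $\sigma^2<\infty$. The three theorems below are proved in Appendix~\ref{app:A}.

\begin{thrm}[\textsc{Optimal Talagrand-Type Inequality}]\label{thm:main}
Suppose that $\xi_k(s)\le1$ for all $k$ and $s$, and let $\lambda\ge0$.
\begin{enumerate}
\item For every $\alpha>0$ and every function $\pen:I\to[0,\infty)$,
\begin{equation}\label{eq:pen}
\log\E\exp\sup_{s}\Big[\lambda S(s)-c_\alpha\varphi(\lambda)\sigma^2(s)-\pen(s)\Big]
\le\E\sup_s\Big[\big(\lambda+(1+\alpha)\varphi(\lambda)\big)S(s)-\pen(s)\Big].
\end{equation}
\item With $v=\nu(\sigma^2,\E Z)$,
\begin{equation}\label{eq:bennett}
\log\E e^{\lambda(Z-\E Z)}\le v\,\varphi(\lambda).
\end{equation}
Consequently, if $v>0$, then for all $x,y>0$,
\begin{equation}\label{eq:tails}
\mathbb P(Z\ge\E Z+y)\le e^{\,y-(v+y)\log(1+y/v)},\qquad
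\mathbb P\Big(Z\ge\E Z+\sqrt{2vx}+\frac x3\Big)\le e^{-x}.
\end{equation}
\end{enumerate}
\end{thrm}

The right side of \eqref{eq:bennett} is the log-Laplace transform of a centered Poisson variable with variance $v$. This law does occur as a limit of suprema with the given parameters.

\begin{thrm}[Optimality]\label{thm:opt}
Let $a>0$, $\mu\ge0$ and $\lambda\ge0$. Over all processes as in Theorem~\ref{thm:main} with $\sigma^2\le a$ and $\E Z\le\mu$, and with any number of summands,
\[
\sup\ \log\E e^{\lambda(Z-\E Z)}=\nu(a,\mu)\,\varphi(\lambda).
\]
The supremum is unchanged if $I$ must be finite and the $\xi_k$ must be i.i.d.\ with entries in $[-1,1]$.
\end{thrm}

\begin{thrm}[Lower tail]\label{thm:lower}
Suppose that $|\xi_k(s)|\le1$ for all $k$ and $s$. Then for $\lambda\ge0$,
\[
\log\E e^{-\lambda(Z-\E Z)}\le\sup_s\log\E e^{-\lambda S(s)}+\lambda\tanh(\lambda)\,\E Z\le(\sigma^2+2\E Z)\,\varphi(\lambda).
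\]
\end{thrm}

We now return to MTL, under the hypotheses of \cite[Theorem 1]{yousefi}.

\begin{corr}[\textsc{Talagrand-Type Inequality for MTL}]\label{cor:mtl}
Suppose that $\sup_{t,x}|f_t(x)|\le b$ and $P\f^2\le r$ for all $\f\in\F$. Let $Z_\F=\sup_{\f\in\F}(P\f-P_n\f)$. For every $x>0$, with probability at least $1-e^{-x}$, we have for all $\beta>0$
\begin{align}
Z_\F&\le\E Z_\F+\sqrt{\frac{x}{2nT}}\Big(\sqrt r+\sqrt{r+8b\,\E Z_\F}\Big)+\frac{2bx}{3nT}\nonumber\\
&\le2(1+\beta)\Rad(\F)+\sqrt{\frac{2xr}{nT}}+\Big(\frac23+\frac1\beta\Big)\frac{bx}{nT}.\label{eq:mtl}
\end{align}
The same statement holds with $P\f-P_n\f$ replaced by $P_n\f-P\f$.
\end{corr}

\begin{proof}
Take $\xi_{t,i}(\f)=\frac{n}{2bN_t}\big(\E f_t(X_t)-f_t(X_t^i)\big)\le1$. Then $Z=NZ_\F/(2b)$ and $\sigma^2\le Nr/(4b^2)$, so \eqref{eq:tails} gives the first line. For the second, use the subadditivity of the square root, the inequality $2\sqrt{bx\E Z_\F/N}\le\beta\E Z_\F+bx/(\beta N)$, and the symmetrization bound $\E Z_\F\le2\Rad(\F)$. For the last claim, replace $\F$ by $-\F$.
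\end{proof}

\begin{Remark}
For $T=1$, Theorem 2.1 of \cite{bbm} gives \eqref{eq:mtl} with $2/\beta$ in place of $1/\beta$. So the multi-task bound is smaller than the single-task bound that \cite{yousefi} sought to match.
\end{Remark}

\section{Excess MTL Risk Bounds with the Optimal Leading Constant}\label{sec:risk}

From now on $N_t=n$ for all $t$. For a loss $\ell$, let $\ell_{\f}$ have components $(x,y)\mapsto\ell(f_t(x),y)$. We keep the assumptions and the complexity measure of \cite{yousefi}.

\begin{assum}\label{ass}\leavevmode
\begin{enumerate}
\item Every $\f\in\F$ satisfies $\sup_{t,x}|f_t(x)|\le b$, and some $\f^*\in\F$ minimizes $P\ell_{\f}$ over $\F$.
\item For some $B'\ge1$ and all $\f\in\F$, we have $P(\f-\f^*)^2\le B'P(\ell_{\f}-\ell_{\f^*})$.
\item The loss is $L$-Lipschitz in its first argument.
\end{enumerate}
We write $B=B'L^2$, $h_{\f}=\ell_{\f}-\ell_{\f^*}$ and $V(\f)=L^2P(\f-\f^*)^2$. Thus $Ph_{\f}^2\le V(\f)\le BPh_{\f}$.
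\end{assum}

\begin{defin}[\textsc{Multi-Task LRC and Sub-Root Functions}]
Let $\Rad(\F^*,r)=\Rad(\{\f\in\F:V(\f)\le r\})$. A function $\psi\ge0$ is sub-root if it is non-decreasing and $\psi(r)/\sqrt r$ is non-increasing. Its fixed point is the positive solution $r^*$ of $\psi(r)=r$.
\end{defin}

The next theorem does not require $\F$ to be convex or star-shaped. It is proved in Appendix~\ref{app:B}.

\begin{thrm}[Distribution-dependent excess risk bound for MTL]\label{thm:risk}
Let Assumption~\ref{ass} hold. Let $\psi$ be sub-root with fixed point $r^*$, and suppose that $BL\Rad(\F^*,r)\le\psi(r)$ for all $r\ge r^*$. For $K\ge2$ and $\delta\in(0,1)$, put
\[
U=\frac{Kr^*}{(1-\delta)B},\qquad
\kappa=\frac1{nT}\Big(\frac{\nu(BK,8Lb)}{2\delta}+\frac{4Lb}3\Big)\le\frac1{nT}\Big(\frac{BK+16Lb}{2\delta}+\frac{4Lb}3\Big).
\]
Then for every $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:risk}
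\forall\f\in\F\qquad Ph_{\f}\le\frac K{K-1}\Big[P_nh_{\f}+U+\kappa x+\kappa\log\big(7+10\sqrt{U/\kappa}\big)\Big].
\end{equation}
\end{thrm}

\begin{corr}\label{cor:simple}
Under the same conditions, for $K\ge2$ and $x\ge\log10$, with probability at least $1-e^{-x}$,
\[
\forall\f\in\F\qquad Ph_{\f}\le\frac K{K-1}P_nh_{\f}+\frac{16K}{B}r^*+\frac{(48Lb+\frac83BK)x}{nT}.
\]
\end{corr}

\begin{proof}
Since $7+10y\le10(1+y^2)\le10e^{y^2}$, the last term in the bracket of \eqref{eq:risk} is at most $U+\kappa x$. Take $\delta=3/4$ and use $K/(K-1)\le2$.
\end{proof}

\begin{Remark}
For $1<K<2$, the case $K=2$ gives both bounds with first term $\max\{P_nh_{\f},\frac K{K-1}P_nh_{\f}\}$ and with the remainder for $K=2$. The bounds in \cite{yousefi} should be read with this maximum in that range, because $\frac K{K-1}P_nh_{\f}\to-\infty$ as $K\downarrow1$ whenever $P_nh_{\f}<0$.
\end{Remark}

Suppose that $b,L,B,K$ are fixed, that $nTr^*\to\infty$ and that $x=o(nTr^*)$. This is the usual nonparametric regime. If $\delta\to0$ slowly enough, the remainder in \eqref{eq:risk} is
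\begin{equation}\label{eq:asym}
(1+o(1))\,\frac{K^2}{K-1}\,\frac{r^*}B .
\end{equation}
An empirical risk minimizer $\hat\f$ has $P_nh_{\hat\f}\le0$, so the choice $K=2$ gives $Ph_{\hat\f}\le(4+o(1))r^*/B$. Neither constant can be improved.

\begin{thrm}[Lower bound]\label{thm:riskopt}
Fix $K\ge2$. Let $N=nT\to\infty$ in any manner, and let $p=p_N\in(0,1]$ satisfy $Np\to\infty$. There are problems and functions $\psi$ that satisfy the conditions of Theorem~\ref{thm:risk} with $b=L=B=1$ and $r^*\sim p/K^2$, for which
\[
\sup_{\f\in\F}\Big[Ph_{\f}-\frac K{K-1}P_nh_{\f}\Big]\ge(1-o_{\mathbb P}(1))\,\frac{K^2}{K-1}\,r^* .
\]
For $K=2$, every sample has an empirical risk minimizer with excess risk $(4+o(1))r^*$.
\end{thrm}

\section{Discussion}\label{sec:disc}

\subsection{Comparisons to Related Works}

Each result in the following table yields a bound $Z_\F\le4\Rad(\F)+\sqrt{C_1xr/(nT)}+C_2bx/(nT)$.
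\begin{center}
\begin{tabular}{lccc}
\hline
Result & Tasks & $C_1$ & $C_2$\\ \hline
Yousefi et al.\ \cite[Theorem 1]{yousefi} & any $T$ & $8$ & $12$\\
Klein and Rio \cite[Lemma 3.4]{kr} & any $T$ & $2$ & $5$\\
Bousquet \cite{bousquet}, as used in \cite{bbm} & $T=1$ & $2$ & $8/3$\\
Corollary~\ref{cor:mtl} & any $T$ & $2$ & $5/3$\\ \hline
\end{tabular}
\end{center}
The gain is larger for the Laplace transform itself. The first bound in \eqref{eq:kr} is doubly exponential in $\lambda$ and needs the summands to be bounded on both sides. Inequality \eqref{eq:bennett} has the exact Poisson growth and needs only an upper bound. By \eqref{eq:nu2}, its variance factor is smaller than the one in \eqref{eq:bousquet} and \eqref{eq:kr} whenever $\E Z>0$, and the ratio tends to $1/2$ as $\sigma^2/\E Z\to0$. For the lower tail, Theorem~\ref{thm:lower} replaces $\varphi(3\lambda)/9$ by $\varphi(\lambda)$.

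The excess risk theorem of \cite{yousefi} has the remainders
\[
\frac{560K}Br^*+\frac{(48Lb+28BK)x}{nT}\quad\text{and}\quad\frac{32K}Br^*+\frac{(48Lb+16BK)x}{nT}
\]
for general and for convex classes, respectively. At every confidence level of at least $90\%$, Corollary~\ref{cor:simple} improves on both, and it does not assume convexity. Because $r^*$ has the same definition, any estimate of it for a norm-regularized class can be inserted unchanged.

\subsection{Scope of the Optimality Claims}

Theorem~\ref{thm:opt} concerns the Laplace transform. We do not claim that the tail bounds derived from it, or Theorem~\ref{thm:lower}, are exact. Theorem~\ref{thm:risk} sharpens constants and leaves the order in $n$ and $T$ unchanged. Its leading constant comes from peeling along a fine arithmetic grid, and Theorem~\ref{thm:riskopt} shows that this constant is optimal over all classes. We do not determine the best lower-order terms, or the best constant for convex classes.

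\appendix
\section*{Appendices}

\section{Proofs of the results in Section~\ref{sec:tal}}\label{app:A}

We use three standard facts; see \cite[Chapters 2 and 4]{blm}.
\begin{itemize}
\item[(F1)] \emph{Entropy inequality.} If $u>0$, $\E u=1$ and $g$ is bounded, then $\E[ug]\le\E[u\log u]+\log\E e^g$.
\item[(F2)] \emph{Bennett's bound.} If $g\le1$, $\E g=0$ and $\lambda\ge0$, then $\log\E e^{\lambda g}\le\varphi(\lambda)\E g^2$.
\item[(F3)] \emph{Chernoff bounds.} We have $\varphi(\lambda)\le\lambda^2/(2(1-\lambda/3))$ on $[0,3)$. If \eqref{eq:bennett} holds for all $\lambda\ge0$, then so does \eqref{eq:tails}.
\end{itemize}
In the next three lemmas $I$ is finite. The first lemma is the core of the paper.

\begin{lemm}[One coordinate, upper tail]\label{lem:one}
Let $\xi$ be a centered, square-integrable random vector in $\R^I$ with entries at most $1$. Let $\lambda,\alpha>0$ and $\theta\in\R^I$. Write $\varphi=\varphi(\lambda)$, $d=(1+\alpha)\varphi$ and $C=\lambda+d$, and define
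\[
H=\max_s\big[\theta_s+\lambda\xi(s)-c_\alpha\varphi\,\E\xi(s)^2\big],\qquad G=\max_s\big[\theta_s+C\xi(s)\big].
\]
Then $\log\E e^H\le\E G$.
\end{lemm}

\begin{proof}
Let $u=e^H/\E e^H$. Since $H$ is bounded above, both $u$ and $uH$ are bounded, and
\begin{equation}\label{eq:gibbs}
\log\E e^H=\E[uH]-\E[u\log u].
\end{equation}
The function $z\mapsto\E(z-\lambda u)_+$ is continuous, vanishes at $0$ and tends to infinity. Choose $z>0$ at which it equals $d$, and put
\[
q=(z-\lambda u)_+,\qquad w=(\lambda u-z)_+,\qquad g=1-q/d .
\]
Then $\lambda u=z+w-q$, and taking expectations gives $z+\E w=C$. The variable $g$ is bounded, centered and at most $1$. Also $wg=w$, because $wq=0$.

\textbf{Step 1. Bounding the entropy from below.} Since $-q=d(g-1)$,
\[
\lambda\E[ug]=\E[(z+w-q)g]=\E w+d\,\E g^2 .
\]
Apply (F1) to $\lambda g$ and then (F2). As $d-\varphi=\alpha\varphi$, we get
\begin{equation}\label{eq:ent}
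\E[u\log u]\ge\E w+\alpha\varphi\,\E g^2 .
\end{equation}

\textbf{Step 2. Bounding $H$ pointwise.} Fix $s\in I$. We have
\[
\theta_s+C\xi(s)\le G,\qquad \theta_s\le\E G,\qquad d\theta_s+C\,\E[q\xi(s)]\le\E[qG].
\]
The first inequality holds by the definition of $G$. The other two follow by integrating it against $1$ and against $q$. Multiply the three by the non-negative weights $\lambda-w/u=\min(\lambda,z/u)$, $w/u$ and $1$, respectively. Adding them and dividing by $C$ gives
\[
\theta_s+\Big(\lambda-\frac wu\Big)\xi(s)+\E[q\xi(s)]\le\Gamma:=\frac1C\Big[\Big(\lambda-\frac wu\Big)G+\frac wu\,\E G+\E[qG]\Big].
\]
Since $\xi(s)$ is centered and $d^2=4(c_\alpha\varphi)(\alpha\varphi)$, the arithmetic-geometric mean inequality yields
\[
\E[q\xi(s)]=-d\,\E[g\xi(s)]\ge-c_\alpha\varphi\,\E\xi(s)^2-\alpha\varphi\,\E g^2 .
\]
Moreover $(w/u)\xi(s)\le w/u$. As $\Gamma$ does not depend on $s$, maximizing over $s$ gives
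\begin{equation}\label{eq:point}
H\le\Gamma+\frac wu+\alpha\varphi\,\E g^2 .
\end{equation}

\textbf{Step 3. Integrating against $u$.} From $\lambda u-w+q=z$ and $\E u=1$ we obtain
\[
C\,\E[u\Gamma]=\E[(\lambda u-w+q)G]+\E w\,\E G=(z+\E w)\E G=C\,\E G .
\]
Hence \eqref{eq:point} and \eqref{eq:ent} give
\[
\E[uH]\le\E G+\E w+\alpha\varphi\,\E g^2\le\E G+\E[u\log u].
\]
By \eqref{eq:gibbs}, this is the claim.
\end{proof}

\begin{lemm}[One coordinate, lower tail]\label{lem:onelower}
Let $\xi$ be a centered random vector in $[-1,1]^I$, and let $\lambda>0$ and $\theta\in\R^I$. Put $l_s=\log\E e^{-\lambda\xi(s)}$, $\rho=1-\tanh\lambda$ and $H=\max_s[\theta_s+\lambda\xi(s)+l_s]$. Then
\[
\log\E e^{-H}\le-\E\max_s\big[\theta_s+\rho\lambda\xi(s)\big].
\]
\end{lemm}

\begin{proof}
Let $u=e^{-H}/\E e^{-H}$. For every $s$ we have $\E e^{-H}\le e^{-\theta_s}$, and $e^{l_s}\le\cosh\lambda$ by convexity. As in \cite[Lemma 4.2]{kr}, evaluating at an index $s$ that attains $H$ gives
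\[
u\ge e^{-\lambda\xi(s)-l_s}\ge e^{-\lambda}/\cosh\lambda=\rho .
\]
Now fix any $s$. Using $u-\rho\ge0$ and $\E\xi(s)=0$, and then (F1) for $-\lambda\xi(s)$, we get
\[
\rho H+\E[(u-\rho)H]\ge\theta_s+l_s+\rho\lambda\xi(s)+\lambda\E[u\xi(s)]\ge\theta_s+\rho\lambda\xi(s)-\E[u\log u].
\]
Maximize over $s$ and take expectations. The claim follows from $\E[uH]+\E[u\log u]=-\log\E e^{-H}$.
\end{proof}

\begin{lemm}[Tensorization]\label{lem:tensor}
Let $(\eta_k,\zeta_k)$, $k=1,\dots,m$, be independent pairs of integrable random vectors in $\R^I$. Let $\Phi$ be one of the functions $y\mapsto\max_sy_s$ and $y\mapsto-\max_sy_s$. Suppose that $\log\E e^{\Phi(\theta+\eta_k)}\le\E\Phi(\theta+\zeta_k)$ for all $k$ and all $\theta\in\R^I$. Then for all $\theta$,
\[
\log\E e^{\Phi(\theta+\sum_k\eta_k)}\le\E\Phi\Big(\theta+\sum_k\zeta_k\Big).
\]
\end{lemm}

\begin{proof}
Let $\E_k$ integrate out the $k$-th pair, and let $\E_{>k}$ integrate out all later pairs. Put
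\[
F_k=\Phi\Big(\theta+\sum_{j\le k}\eta_j+\sum_{j>k}\zeta_j\Big),\qquad\Lambda_k=\log\E_ke^{F_k}.
\]
Jensen's inequality and the hypothesis give $\E_kF_k\le\Lambda_k\le\E_kF_{k-1}$, so $\Lambda_k$ is integrable. By Jensen's inequality and Fubini's theorem,
\[
\E_k\exp\big(\E_{>k}(F_k-\Lambda_k)\big)\le\E_{>k}\E_ke^{F_k-\Lambda_k}=1 .
\]
Therefore $\E_k\exp(\E_{>k}F_k)\le\exp(\E_{>k}\Lambda_k)\le\exp(\E_{>k-1}F_{k-1})$. Thus $\E\exp(\E_{>k}F_k)$ is non-increasing in $k$. Compare $k=m$ with $k=0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

We may assume $\lambda>0$. For finite $I$, apply Lemma~\ref{lem:tensor} with $\Phi=\max$, $\theta=-\pen$ and
\[
\eta_k(s)=\lambda\xi_k(s)-c_\alpha\varphi(\lambda)\E\xi_k(s)^2,\qquad\zeta_k(s)=\big(\lambda+(1+\alpha)\varphi(\lambda)\big)\xi_k(s).
\]
Its hypothesis is Lemma~\ref{lem:one}, and its conclusion is \eqref{eq:pen}. Monotone convergence extends \eqref{eq:pen} to countable $I$.

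Now take $\pen=0$ and use $\sigma^2(s)\le\sigma^2$. This gives
\[
\log\E e^{\lambda(Z-\E Z)}\le\big(c_\alpha\sigma^2+(1+\alpha)\E Z\big)\varphi(\lambda).
\]
Since $0\le\E Z\le m$, we can minimize over $\alpha$ by \eqref{eq:nu}, which proves \eqref{eq:bennett}. The tail bounds follow from (F3).\qed

\subsection*{Proof of Theorem~\ref{thm:opt}}

The upper bound follows from \eqref{eq:bennett} and the monotonicity of $\nu$. For the lower bound, put $v=\nu(a,\mu)$ and $\beta=\sqrt{a/v}\in(0,1]$. Then $\beta^2v=a$, and $(1-\beta)v=\mu$ by \eqref{eq:nu2}.

Take an integer $m>\max(v,1/a)$ and let $p=v/m$. Let $X_1,\dots,X_m$ be i.i.d., equal to $0$ with probability $1-p$ and otherwise uniform on $\{1,\dots,m^3\}$. Let $I$ consist of the $m$-element subsets $A$ of $\{1,\dots,m^3\}$, and define
\[
g_A(x)=\beta\one\{x\ne0\}+(1-\beta)\one\{x\in A\},\qquad\xi_k(A)=g_A(X_k)-\E g_A(X_k)\in[-1,1].
\]
The moments $\E g_A=p(\beta+(1-\beta)m^{-2})$ and $\E g_A^2=p(\beta^2+(1-\beta^2)m^{-2})$ do not depend on $A$. So the supremum is attained by any $A$ that contains all non-zero observations. If $Q$ is the number of these observations, then $Z=Q-m\E g_A$. Consequently,
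\[
\E Z=v(1-\beta)(1-m^{-2})\le\mu,\qquad
\sigma^2\le v\beta^2+\frac v{m^2}-\frac{v^2\beta^2}m=a+\frac vm\Big(\frac1m-a\Big)\le a .
\]
Finally, $Z-\E Z=Q-v$, and $Q$ is binomial with parameters $m$ and $v/m$. As $m\to\infty$,
\[
\log\E e^{\lambda(Z-\E Z)}=m\log\Big(1+\frac vm(e^\lambda-1)\Big)-\lambda v\longrightarrow v\varphi(\lambda),
\]
which completes the proof.\qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

By bounded convergence we may assume that $I$ is finite. Let $\lambda>0$. Apply Lemmas~\ref{lem:onelower} and~\ref{lem:tensor} with $\Phi=-\max$, $\theta=0$, $\eta_k(s)=\lambda\xi_k(s)+\log\E e^{-\lambda\xi_k(s)}$ and $\zeta_k=\rho\lambda\xi_k$. This gives
\[
\log\E\exp\Big(-\max_s\big[\lambda S(s)+\log\E e^{-\lambda S(s)}\big]\Big)\le-\lambda(1-\tanh\lambda)\,\E Z .
\]
The maximum is at most $\lambda Z+\max_s\log\E e^{-\lambda S(s)}$, which proves the first inequality. The second follows from (F2), applied to each $-\xi_k(s)$, and from $\lambda\tanh\lambda\le\lambda^2\le2\varphi(\lambda)$.\qed

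\section{Proofs of the results in Section~\ref{sec:risk}}\label{app:B}

Besides symmetrization, we use the contraction principle \cite[Chapter 11]{blm}. It states that if $\phi_1,\dots,\phi_N$ are $L$-Lipschitz and vanish at $0$, then $\E\sup_{y\in A}\sum_k\varepsilon_k\phi_k(y_k)\le L\,\E\sup_{y\in A}\sum_k\varepsilon_ky_k$ for every bounded $A\subset\R^N$.

\subsection*{Proof of Theorem~\ref{thm:risk}}

Put $D(\f)=Ph_{\f}-P_nh_{\f}$. For non-empty $\mathcal G\subseteq\F$, let
\[
\Delta(\mathcal G)=\sup_{\f\in\mathcal G}\Big[D(\f)-\frac{V(\f)}{BK}\Big].
\]
We bound the Laplace transform of $\Delta$ on thin shells and then sum over the shells.

\textbf{Step 1. Applying the penalized inequality.} Let $M=4Lb$ and $W=\nu(BK,2M)$. By \eqref{eq:nu}, there is $\alpha>0$ with $W=c_\alpha BK+2(1+\alpha)M$. Set $\lambda=M/(N\kappa)$, so that $1/\lambda=W/(2\delta M)+1/3$. By (F3), $\tau:=\varphi(\lambda)/\lambda\le\delta M/W$. Define
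\[
y_1=(1+\alpha)\tau,\qquad y_2=\frac{c_\alpha BK\tau}M,\qquad\gamma=\frac{1-y_2}{BK}.
\]
Then $2y_1+y_2=\tau W/M\le\delta$. In particular, $\gamma>0$.

Each component $h_{\f,t}$ of $h_{\f}$ is bounded by $2Lb$ in absolute value. Hence the centered variables
\[
\xi_{t,i}(\f)=\frac1M\big(\E h_{\f,t}(X_t,Y_t)-h_{\f,t}(X_t^i,Y_t^i)\big)
\]
are at most $1$. They satisfy $\lambda S(\f)=D(\f)/\kappa$ and $\sigma^2(\f)\le NV(\f)/M^2$. It follows that $c_\alpha\varphi(\lambda)\sigma^2(\f)\le y_2V(\f)/(BK\kappa)$. Inequality \eqref{eq:pen} with $\pen=\gamma V/\kappa$ now gives
\begin{equation}\label{eq:shell}
\kappa\log\E e^{\Delta(\mathcal G)/\kappa}\le\E\sup_{\f\in\mathcal G}\big[(1+y_1)D(\f)-\gamma V(\f)\big].
\end{equation}

\textbf{Step 2. Controlling the local expectations.} For $r\ge r^*$, symmetrization, contraction and the sub-root property yield
\[
\E\sup_{V(\f)\le r}D(\f)\le2L\Rad(\F^*,r)\le\frac{2\psi(r)}B\le\frac{2\sqrt{rr^*}}B .
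\]
Since $(1+y_1)^2(1-2y_1)\le1$, we have $(1+y_1)^2(1-\delta)\le(1+y_1)^2(1-2y_1-y_2)\le1-y_2$. Equivalently, $(1+y_1)^2r^*/B^2\le\gamma U$. Therefore
\begin{equation}\label{eq:local}
\E\sup_{V(\f)\le r}(1+y_1)D(\f)\le2\sqrt{\gamma Ur}\qquad\text{for all }r\ge r^*.
\end{equation}

\textbf{Step 3. Summing over the shells.} Let $\omega=U/\kappa$. Partition $\F$ into $\F_0=\{\f:V(\f)\le r^*\}$ and
\[
\F_j=\big\{\f:V(\f)>r^*,\ (j-1)\kappa<\gamma V(\f)\le j\kappa\big\},\qquad j\ge1 .
\]
As $K\ge2$, we have $4\gamma r^*\le4r^*/(BK)\le U$. So \eqref{eq:shell} and \eqref{eq:local} give $\log\E e^{\Delta(\F_0)/\kappa}\le\omega$. If $\F_j$ is non-empty, then $j\kappa/\gamma>r^*$, and the same two inequalities give
\[
\log\E e^{\Delta(\F_j)/\kappa}\le2\sqrt{\omega j}-(j-1)=\omega+1-(\sqrt j-\sqrt\omega)^2 .
\]
The function $y\mapsto e^{-(\sqrt y-\sqrt\omega)^2}$ is unimodal with maximum $1$. Hence
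\[
\sum_{j\ge1}e^{-(\sqrt j-\sqrt\omega)^2}\le1+\int_0^\infty e^{-(\sqrt y-\sqrt\omega)^2}dy
=1+\int_{-\sqrt\omega}^\infty2(z+\sqrt\omega)e^{-z^2}dz\le2+2\sqrt{\pi\omega}.
\]
Adding the contributions of the non-empty shells, we find
\[
\E e^{\Delta(\F)/\kappa}\le e^\omega\big(1+2e+2e\sqrt{\pi\omega}\big)\le e^\omega\big(7+10\sqrt\omega\big).
\]

\textbf{Step 4. Passing to the excess risk.} By Markov's inequality, with probability at least $1-e^{-x}$,
\[
\Delta(\F)\le U+\kappa x+\kappa\log(7+10\sqrt\omega).
\]
Since $V(\f)\le BPh_{\f}$, every $\f\in\F$ satisfies $(1-1/K)Ph_{\f}\le P_nh_{\f}+\Delta(\F)$. This proves \eqref{eq:risk}.\qed

\subsection*{Proof of Theorem~\ref{thm:riskopt}}

Let $\ell(u,y)=|u-y|$. In every task, let $Y_t=0$, and let $X_t$ equal $0$ with probability $1-p$ and otherwise be uniform on $\{1,\dots,N^2\}$. For each $N$-element subset $A$ of $\{1,\dots,N^2\}$, let $\f_A$ have all of its components equal to
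\[
x\mapsto\one\{x\ne0\}-\frac2K\one\{x\in A\}.
\]
Let $\F$ consist of $\boldsymbol0$ and all the $\f_A$. These functions take values in $[0,1]$. Thus $\f^*=\boldsymbol0$, $h_{\f}=\f$ and $P\f^2\le P\f$, so Assumption~\ref{ass} holds with $b=L=B=1$. The numbers $V_0=P\f_A^2$ and $P\f_A$ do not depend on $A$, and both lie in $[p(1-1/N),p]$.

For $r<V_0$ we have $\Rad(\F^*,r)=0$. For $r\ge V_0$,
\[
\Rad(\F^*,r)\le\frac1N\E\Big|\sum_{t,i}\varepsilon_t^i\one\{X_t^i\ne0\}\Big|+\frac2{KN}\sum_{t,i}\mathbb P(X_t^i\ne0,\ \varepsilon_t^i=-1)\le\sqrt{\frac pN}+\frac pK .
\]
Hence $\psi(r)=\sqrt{r/V_0}\,\big(\sqrt{p/N}+p/K\big)$ is admissible. Since $Np\to\infty$, its fixed point is
\[
r^*=\big(\sqrt{p/N}+p/K\big)^2/V_0\sim p/K^2 .
\]

Let $\hat p$ be the fraction of non-zero inputs in the sample. Chebyshev's inequality shows that $\hat p/p\to1$ in probability. Choose $A$ to contain all non-zero inputs. Then $P_n\f_A=(1-2/K)\hat p$, and so
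\[
P\f_A-\frac K{K-1}P_n\f_A=P\f_A-\frac{K-2}{K-1}\hat p=(1+o_{\mathbb P}(1))\frac p{K-1}=(1+o_{\mathbb P}(1))\frac{K^2}{K-1}r^* .
\]
If $K=2$, then $P_n\f_A=0$, so $\f_A$ minimizes the empirical risk. Its excess risk is $P\f_A\sim p\sim4r^*$.\qed

\end{document}
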